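# Run-Time Safety Monitoring with Generic Piecewise-Affine Neural Networks under a Network-Free Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang's interval observer bounds the state of a dynamical system with an embedded neural network. It is practically exponentially stable if a linear program containing the product of the absolute weight matrices is feasible. This paper shows that, for almost all weights, the network can be removed from the design condition, whatever its depth, width and gain. The output layer must be affine, and the activations and the plant nonlinearity must be Lipschitz and within bounded distance of piecewise-affine maps. The plant must have a nonzero sensor, and its affine pieces must be controllable from the network output, which is automatic in Xiang's model. The new estimator reconstructs the network output from samples of the measurement and attains every decay rate below that of the network-free design. For controllable linear plants with a nonzero sensor and ReLU networks with at least two hidden layers, detectability is necessary and sufficient for almost every network to admit such an estimator. The price is one small linear program per affine piece in each sampling window. On a linearized cart–pendulum, the result applies to almost every stabilizing ReLU controller, whereas criteria based only on weights and slope bounds apply to none.

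## I. Introduction

A run-time safety monitor must return guaranteed bounds on the state of a system from partial measurements. The bounds are useful only if they stay close to each other. This is hard to ensure when a neural network driven by unmeasured states sits in the loop, since uncertainty about the state returns through the network.

Xiang [1] treated this problem with an interval observer containing two auxiliary networks. The main result, [1, Theorem 3], gives practical exponential stability under a linear program (LP) that involves the product of the absolute weight matrices. If the network is driven by the measurement, this term disappears [1, Corollary 1]. Later work introduced quadratic constraints on the activations [2] and optimization-based enclosures of the network output [3]. Mixed-monotone interval observers [4] and circle-criterion observers [5] also apply. The convergence conditions of [1], [2], [4], [5] see the nonlinearity through bounds on its slopes, and so they restrict the weights. For linear systems without a network, in contrast, detectability is enough [6].

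This paper shows that almost every network can be handled as if it were driven by the measurement. Suppose that the output layer is affine, that the nonlinearities are Lipschitz and within bounded distance of piecewise-affine maps, and that the plant has a nonzero sensor and controllable pieces. The results are as follows.

1. For generic weights and all biases, the conclusion of [1, Theorem 3] can be achieved under a condition that does not involve the network (Theorem 3). The LP of [1, Corollary 1] implies this condition. For linear plants, only the output weights need to be generic.
2. Suppose also that the nonlinearities are piecewise affine, the output bias is generic, and a rank condition holds that is automatic in the model of [1]. Then the residual width is at most proportional to the uncertainty in the input and the measurement.
3. For linear plants and ReLU networks with at least two hidden layers, these conditions on the plant are also necessary for a result valid for almost every network (Corollary 1).

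Several ingredients have precedents. Distinguishing modes through the observability of a paired system comes from switched systems [7], [8], as does selecting the mode that best fits recent data [9]. Observability of conewise linear systems is studied in [10], and uniform bounds on the number of switchings are given in [11]. Lemma 3 below is a weaker substitute for such bounds with a short proof. The first step of Lemma 1 is a classical fact about output feedback [12]. Generic observability of smooth systems [13], [14] rests on perturbations in a function space, and [15] constructs particular leaky-ReLU networks that are observable from one node. The contribution here is that perturbing finitely many weights of a fixed nonsmooth network suffices, and that it yields global guaranteed bounds.

The result does not contain [1, Theorem 3] in every case. It omits a null set of weights, nonlinear output layers, and nonlinearities far from piecewise-affine maps. Its estimator is also more expensive.

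Section II formulates the problem. Section III gives the design and the proofs. Section IV treats the cart–pendulum, and Section V concludes.

*Notations:* $|\cdot|$ is the maximum norm. The symbol $\|\cdot\|$ denotes another norm on $\mathbb R^n$, scaled so that $|x|\le\|x\|$. Its logarithmic norm $\mu(M)=\lim_{t\downarrow0}(\|I+tM\|-1)/t$ is convex in $M$. A *piecewise-affine* map is continuous and has finitely many polyhedral pieces. A property holds for *generic* parameters if it holds outside the zero set of a nonzero polynomial, and hence on an open dense set of full measure.

## II. System Description and Problem Formulation

### A. Neural-Network-Enabled Dynamical Systems

Consider a network with $L\ge1$ hidden layers and an affine output layer,

$$
\eta_0=\begin{bmatrix}x\\u\end{bmatrix},\qquad
\eta_\ell=\psi_\ell(W_\ell\eta_{\ell-1}+b_\ell)\in\mathbb R^{n_\ell},\qquad
\Phi(x,u)=V\eta_L+b\in\mathbb R^q. \tag{1}
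$$

The scalar activations $\psi_\ell$ act componentwise. Write $W_1=[W\ \ W_u]$, where $W$ multiplies $x$. The system is

$$
\dot x=Ax+f(x)+B\Phi(x,u),\qquad y=Cx+\nu, \tag{2}
$$

with $x\in\mathbb R^n$. The signals $u$ and $\nu$ are measurable and unknown, with $\underline u\le u(t)\le\overline u$ and $|\nu(t)|\le\overline\nu$ for all $t$. The model of [1] has $B=I$ and $\overline\nu=0$.

**Assumption 1.** The maps $f$ and $\psi_\ell$ are globally Lipschitz. They are within a finite uniform distance $\varepsilon^\circ$ of piecewise-affine maps $f^\circ$ and $\psi_\ell^\circ$.

**Remark 1.** ReLU, leaky ReLU and saturation are piecewise affine. Softplus, ELU and GELU are within bounded distance of ReLU. Bounded activations such as tanh also qualify, although a bounded residual is then easy to obtain. Monotonicity is not needed.

A *nominal model with mismatch* $\delta\ge\overline\nu$ is a piecewise-affine system

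$$
\dot x=Ax+f^\circ(x)+B\Phi^\circ(x),\qquad \Phi^\circ(x)=V\eta^\circ(x)+b^\circ, \tag{3}
$$

such that $|f(x)-f^\circ(x)|\le\delta$ and $|\Phi(x,u)-\Phi^\circ(x)|\le\delta$ for all $x$ and all admissible $u$. Two such models are used.

The *standard model* replaces $f,\psi_\ell$ by $f^\circ,\psi_\ell^\circ$, and replaces $u$ by $u^\circ=(\underline u+\overline u)/2$. A layer-by-layer comparison shows that one can take

$$
\delta=c_0\left(|\overline u-\underline u|+\overline\nu+\varepsilon^\circ\right), \tag{4}
$$

where $c_0$ depends only on the weights and the slopes of the $\psi_\ell^\circ$.

The *homogeneous model* uses $f^\infty(x)=\lim_{t\to\infty}f^\circ(tx)/t$ in place of $f^\circ$. It uses the analogous limits of the $\psi_\ell^\circ$ and sets $u$ and all biases to zero. The recession cones of the polyhedral pieces of $f^\circ$ cover $\mathbb R^n$. On each cone, $f^\infty$ equals the linear part of the corresponding piece, and $f^\circ-f^\infty$ is bounded by Lipschitz continuity. The same holds for the activations. Thus the homogeneous model has finite mismatch, and the slope matrices of $f^\infty$ are among those of $f^\circ$.

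For a nominal model, choose a finite set $\Pi$ of affine functions, defining distinct hyperplanes, such that $f^\circ$ and $\eta^\circ$ are affine on each cell. A *cell* is the closure of a component of the complement of these hyperplanes. On a cell $\sigma$, write

$$
Ax+f^\circ(x)=A_\sigma x+c_\sigma,\qquad \eta^\circ(x)=G_\sigma x+g_\sigma.
$$

These data form a *piece*. On this cell, (3) reads $\dot x=F_\sigma x+d_\sigma$, where

$$
F_\sigma=A_\sigma+BVG_\sigma,\qquad d_\sigma=c_\sigma+B(Vg_\sigma+b^\circ).
$$

In the homogeneous model all offsets vanish.

**Assumption 2.** $C\ne0$, and every pair $(A_\sigma,B)$ is controllable.

The sharper conclusions also use the condition

$$
\operatorname{rank}\begin{bmatrix}A_\sigma&B\\C&0\end{bmatrix}>n\quad\text{for every }\sigma. \tag{5}
$$

Under Assumption 2, it says that some solution of $A_\sigma x+Bv=0$ has $Cx\ne0$. If $B=I$, both Assumption 2 and (5) reduce to $C\neq0$.

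### B. Problem Statement

An *estimator* receives a box $[\underline x_0,\overline x_0]$ containing $x(t_0)$ and processes $y$ causally. It must return bounds $\underline x(t)\le x(t)\le\overline x(t)$ for all $t\ge t_0$ and all admissible trajectories.

**Definition 1.** An estimator is *practically exponentially stable*, with rate $\lambda>0$ and residual $\varrho$, if there is a constant $c$ such that

$$
|\overline x(t)-\underline x(t)|\le c\,e^{-\lambda(t-t_0)}|\overline x_0-\underline x_0|+\varrho \tag{6}
$$

for all $t\ge t_0$, all initial boxes and all admissible trajectories.

Up to the choice of norm, this is the conclusion of [1, Theorem 3].

**Problem 1.** Find a condition on the plant alone under which (6) can be achieved for almost every network.

The answer will be the following condition, which involves only $A$, $C$ and $f^\circ$.

**Assumption 3.** There are a gain $K$, a norm $\|\cdot\|$ and $\lambda_0>0$ such that $\mu(A_\sigma-KC)\le-\lambda_0$ for every $\sigma$.

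For comparison, the hypotheses of [1, Theorem 3] include a function $\underline f$, scalars $\gamma_1,\gamma_2\ge0$ and a vector $\rho\ge0$ such that

$$
0\le f(x)-\underline f(\underline x,\overline x)\le\gamma_1(x-\underline x)+\gamma_2(\overline x-x)+\rho \tag{7}
$$

whenever $\underline x\le x\le\overline x$. They also provide a gain $K$ and a vector $v>0$ such that

$$
A-KC\ \text{is Metzler},\qquad v^\top(A-KC+\gamma I+U)<0. \tag{8}
$$

Here $\gamma=\gamma_1+\gamma_2$, and $U\ge0$ bounds the product of the absolute weight matrices, scaled by the slope bounds. In [1, Corollary 1], $U$ is replaced by zero.

**Proposition 1.** Let Assumption 1 hold.

1. If $f^\circ=0$, Assumption 3 is equivalent to detectability of $(A,C)$. It holds for every $\lambda_0>0$ such that all unobservable eigenvalues have real part less than $-\lambda_0$.
2. If (7) and (8) hold, even with $U=0$, then Assumption 3 holds with $f^\circ=f^\infty$.

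*Proof.* Assumption 3 with $f^\circ=0$ makes $A-KC$ Hurwitz. The rest of part 1 follows from pole placement and the Lyapunov equation.

For part 2, apply (7) to the smallest box containing $x$ and $x'$. This gives $|f_i(x)-f_i(x')|\le\gamma|x_i-x_i'|+\rho_i$. The same inequality holds for $f^\infty$ without $\rho_i$, so the slope matrices of $f^\infty$ are diagonal with entries in $[-\gamma,\gamma]$. For the norm $\sum_iv_i|x_i|$, a Metzler matrix $M$ has $\mu(M)=\max_j(v^\top M)_j/v_j$. By (8), this is negative for each $M=A_\sigma-KC$. ∎

## III. Run-Time Safety Monitoring Design

The design rests on two facts. Within an affine piece, the measurement generically determines the network output. In addition, nominal trajectories stay in a single piece during most short windows.

**Definition 2.** A nominal model is *separated* if the following holds for any two pieces, labeled $1,2$ and possibly equal, and for $a\in\{0,1\}$. Any solutions on $\mathbb R$ of $\dot z_i=F_iz_i+ad_i$ satisfy

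$$
Cz_1\equiv Cz_2\quad\Longrightarrow\quad G_1z_1+ag_1\equiv G_2z_2+ag_2. \tag{9}
$$

The solutions need not stay in their cells. By scaling, (9) extends to all real $a$. It is a finite rank test: the matrix $[G_1\ \ {-G_2}\ \ g_1-g_2]$ must vanish on the unobservable subspace of the system with state $(z_1,z_2,a)$ and output $Cz_1-Cz_2$.

The following *dimension count* is used repeatedly. Suppose that each member of an algebraic family of dimension less than $k$ confines a matrix to an affine subspace of codimension $k$, or to the empty set. The union of these sets is constructible, or semialgebraic in the real case, and has less than full dimension. A generic real matrix therefore avoids it.

For two pieces, put

$$
M_i(s)=G_i(sI-A_i)^{-1}B,\qquad H_i(s)=C(sI-A_i)^{-1}B.
$$

Assumption 2 gives $H_i\not\equiv0$. Call the pair *regular* if $(A_1,G_1)=(A_2,G_2)$, or $G_1=G_2=0$, or $M_1\not\equiv M_2$.

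**Lemma 1.** Let Assumption 2 hold and fix a regular pair. For generic $V$, implication (9) holds with $a=0$, and $G_i$ vanishes on the generalized kernel of $F_i$.

*Proof.* Work over $\mathbb C$. Let $\Sigma$ consist of $0$ and the eigenvalues of $A_1$ and $A_2$. Let $\mathcal N_i$ be the unobservable subspace of $(A_i,G_i)$. It lies in $\ker G_i$ and is $F_i$-invariant.

*Step 1: eigenvalues in $\Sigma$.* The triple $(\tilde A,\tilde B,\tilde G)$ induced on $\mathbb C^n/\mathcal N_i$ is controllable and observable. For $s\in\Sigma$, choose $V$ to maximize the rank of $sI-\tilde A-\tilde BV\tilde G$.

Suppose this matrix is singular. By the Hautus test, some column of $\tilde B$ lies outside its column space, and some row of $\tilde G$ lies outside its row space. Changing the corresponding entry of $V$ raises the rank, a contradiction. Its determinant is therefore a nonzero polynomial in $V$.

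Hence, for generic $V$, all generalized eigenvectors of $F_i$ with eigenvalue in $\Sigma$ lie in $\mathcal N_i$. This proves the last assertion of the lemma.

*Step 2: the other eigenvalues.* Suppose $F_ix_i=sx_i$ with $x_i\ne0$ and $s\notin\Sigma$. Put $\omega_i=VG_ix_i$. Then $x_i=(sI-A_i)^{-1}B\omega_i$, so

$$
\omega_i\ne0,\qquad VM_i(s)\omega_i=\omega_i,\qquad Cx_i=H_i(s)\omega_i. \tag{10}
$$

Let $Z\not\equiv0$ be a fixed rational matrix with poles in $\Sigma$. The pairs $(s,[\omega_i])\in(\mathbb C\setminus\Sigma)\times\mathbb P^{q-1}$ with $Z(s)\omega_i=0$ form a set of dimension at most $q-1$. For each pair, the middle equation of (10) is either inconsistent or imposes $q$ independent conditions on $V$.

By the dimension count, for generic $V$ every solution of (10) has $Z(s)\omega_i\ne0$. Apply this to $Z=H_i$, and to $Z=M_1-M_2$ when that matrix is nonzero. In particular, $Cx_i\neq0$.

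*Step 3: the paired system.* If $G_1=G_2=0$, there is nothing to prove. If $(A_1,G_1)=(A_2,G_2)$, then $z_1-z_2$ stays in the unobservable subspace of $(F_1,C)$. By Step 2 all eigenvalues on this subspace lie in $\Sigma$. By Step 1 the subspace lies in $\mathcal N_1$, which gives (9).

Now let $M_1\not\equiv M_2$. Suppose $(x_1,x_2)$ is an eigenvector of $\operatorname{diag}(F_1,F_2)$ with eigenvalue $s\notin\Sigma$ and $Cx_1=Cx_2$. By Step 2, both $x_1$ and $x_2$ are nonzero.

If $M_2(s)\omega_2=\theta M_1(s)\omega_1$ for a scalar $\theta$, then (10) gives $\omega_2=\theta\omega_1$ and $\theta\ne0$. It follows that $(M_1-M_2)(s)\omega_1=0$, which Step 2 excludes. So the two vectors $M_i(s)\omega_i$ are independent, and (10) imposes $2q$ independent conditions on $V$.

On the other hand, the points $(s,[\omega_1:\omega_2])\in(\mathbb C\setminus\Sigma)\times\mathbb P^{2q-1}$ with $H_1(s)\omega_1=H_2(s)\omega_2$ form a set of dimension at most $2q-1$. For generic $V$, no such eigenvector exists.

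All unobservable eigenvalues of the paired system thus lie in $\Sigma$. By Step 1 its unobservable subspace lies in $\mathcal N_1\times\mathcal N_2$. Hence $G_1z_1\equiv G_2z_2\equiv0$. ∎

The next lemma treats the offsets. Here the output bias is needed.

**Lemma 2.** Let Assumption 2 and (5) hold, and fix a regular pair. For generic $(V,b^\circ)$, implication (9) also holds with $a=1$.

*Proof.* Take $V$ as in Lemma 1 and suppose $Cz_1\equiv Cz_2$. Each $z_i$ is the sum of a polynomial solution and a homogeneous solution containing only nonzero exponents. By linear independence, the outputs of these two parts agree separately. Lemma 1 handles the homogeneous parts, so assume that the $z_i$ are polynomials.

Then $\dot z_i$ stays in the generalized kernel of $F_i$. By Lemma 1, the vectors $\xi_i=G_iz_i+g_i$ are constant. Thus

$$
\dot z_i=A_iz_i+c_i+Bv_i,\qquad v_i=V\xi_i+b^\circ, \tag{11}
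$$

with constant $v_i$. We claim that $(v_1,\xi_1,v_2,\xi_2)$ lies in an affine space of dimension at most $2q-1$ that does not depend on $(V,b^\circ)$.

Let $\mathcal P$ be the space of tuples $(p_1,v_1,p_2,v_2)$ such that $p_i$ is a polynomial, $v_i$ and $G_ip_i$ are constant, and $\dot p_i=A_ip_i+Bv_i$. It is finite dimensional. Define on $\mathcal P$ the linear maps

$$
\Theta=(v_1,G_1p_1,v_2,G_2p_2),\qquad Y=Cp_1-Cp_2,\qquad D=(\dot p_1,0,\dot p_2,0).
$$

The map $D$ sends $\mathcal P$ into $\ker\Theta$, and it is onto. Indeed, let $(\zeta_1,0,\zeta_2,0)\in\ker\Theta$. Controllability allows us to solve $A_ip_i(0)+Bv_i=\zeta_i(0)$, and $p_i(t)=p_i(0)+\int_0^t\zeta_i$ gives a preimage. Moreover,

$$
\ker D=\ker[A_1\ \ B]\times\ker[A_2\ \ B]
$$

has dimension $2q$. Therefore $\dim\Theta(\mathcal P)=2q$.

Suppose that $\Theta(\ker Y)=\Theta(\mathcal P)$. Then $\mathcal P=\ker Y+\ker\Theta$, and hence

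$$
Y(\mathcal P)=Y(\ker\Theta)=Y(D\mathcal P)=\frac{d}{dt}Y(\mathcal P).
$$

A finite-dimensional space of polynomials that differentiation maps onto itself is zero. But (5) places a nonzero constant in $Y(\mathcal P)$. This contradiction shows that $\dim\Theta(\ker Y)\le2q-1$.

Any two tuples $(z_1,v_1,z_2,v_2)$ arising in (11), even for different $(V,b^\circ)$, differ by an element of $\ker Y$. This proves the claim.

If $\xi_1\ne\xi_2$, the vectors $(\xi_1,1)$ and $(\xi_2,1)$ are independent. The equations $v_i=V\xi_i+b^\circ$ then impose $2q$ independent conditions on $(V,b^\circ)$. The dimension count excludes this for generic $(V,b^\circ)$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. Fix any $W_2,\dots,W_L$ and let $W$ be generic. If $f^\circ$ is affine, $W$ may be arbitrary.

1. For generic $V$, the homogeneous model is separated.
2. Suppose (5) holds, and fix any $W_u$, $u^\circ$ and hidden biases. For generic $(V,b)$, the standard model is separated.

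*Proof.* There are finitely many pairs of pieces, and the data $(A_\sigma,c_\sigma,G_\sigma,g_\sigma)$ do not depend on $(V,b)$. By Lemmas 1 and 2, it suffices to show that every pair is regular.

If $f^\circ$ is affine, then $A_1=A_2$. In that case $M_1\equiv M_2$ implies $G_1=G_2$ by controllability.

In general $G_i=R_iW$, where $R_i$ has the form $D_LW_L\cdots D_2W_2D_1$ and each $D_\ell$ is a diagonal matrix of slopes of $\psi_\ell^\circ$. These matrices form a finite set independent of $W$. If $R_1=R_2=0$ or $(A_1,R_1)=(A_2,R_2)$, the pair is regular. Two cases remain.

- If $R_1\ne R_2$, then $(R_1-R_2)WB\ne0$ for generic $W$.
- If $R_1=R_2\ne0$ and $A_1\ne A_2$, controllability gives a $j$ with $A_1^jB\ne A_2^jB$. Then $R_1W(A_1^j-A_2^j)B\ne0$ for generic $W$.

In both cases the expansions of $M_1$ and $M_2$ at infinity differ. ∎

We turn to the switching of (3). Call a time interval *clean* for a solution if the solution stays in one cell throughout it.

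**Lemma 3.** For each nominal model there are $T>0$ and an integer $p\ge2$ with the following property. Take any solution of (3), and divide any interval of length $T$ into $p^k$ equal closed parts. Then the fraction of parts that are not clean is at most $(1-1/p)^k$.

*Proof.* All constants below depend only on the model. Let $I$ be an interval of length $\tau\le1$. Let $\Pi_I$ be the set of $\pi\in\Pi$ for which $\pi(x(t))$ takes both a positive and a negative value on $I$. Choose a cell $\sigma$ containing the mean of $x$ over $I$.

For $\pi\notin\Pi_I$, either $\pi(x(t))$ vanishes on $I$, or its sign is the strict sign of $\pi$ at the mean. In both cases $x(I)$ lies on the same closed side of this hyperplane as $\sigma$. Let $Q$ be the intersection of these half-spaces. If $\Pi_I$ is empty, then $Q=\sigma$ and $I$ is clean.

Otherwise, put
$$m=\max\{|\pi(x(t))|:\pi\in\Pi_I,\ t\in I\}>0.$$
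Since $Q$ is convex, each cell in $Q$ can be reached from $\sigma$ by crossing facets that lie in hyperplanes of $\Pi_I$, each at most once. By continuity, crossing $\{\pi=0\}$ changes the affine expression of the vector field by a fixed vector times $\pi$. Hence

$$
|\dot x-F_\sigma x-d_\sigma|\le c_1m\quad\text{on }I.
$$

Let $z$ solve $\dot z=F_\sigma z+d_\sigma$ and agree with $x$ at the left end of $I$. Let $\pi$ and $t_*$ attain $m$, and put $\zeta=\pi(z)$. Gronwall's inequality gives $|\zeta-\pi(x)|\le c_2\tau m$ on $I$. Fix $T\le1$ with $c_2T\le1/8$, and assume $\tau\le T$. Then $\max_I|\zeta|\le9m/8$ and $|\zeta(t_*)|\ge7m/8$.

The function $\zeta$ solves a monic linear differential equation of order $n+1$. After $I$ is rescaled to $[0,1]$, the coefficients lie in a fixed compact set. Compactness of the coefficients and of the unit sphere of initial data gives

$$
\max_I|\dot\zeta|\le\frac{c_3}{\tau}\max_I|\zeta|.
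$$

Fix an integer $p_0\ge\max\{2,3c_3\}$ and divide $I$ into $p_0$ equal parts. On a part $I'$ containing $t_*$ we have $|\zeta|\ge m/2$, so $|\pi(x)|\ge3m/8$. Thus $\Pi_{I'}$ is a proper subset of $\Pi_I$.

Put $p=p_0^{\max\{1,\#\Pi\}}$. Repeating the argument shows that at least one of the $p$ equal parts of $I$ is clean. Subintervals of clean intervals are clean, so induction on $k$ finishes the proof. ∎

The estimator can now be defined. Fix a separated nominal model and $0<\lambda<\lambda_0$. Choose $\beta$ and $\beta_B$ such that

$$
|\Phi^\circ(x)-\Phi^\circ(x')|\le\beta\|x-x'\|,\qquad \|Bw\|\le\beta_B|w|.
$$

For a large integer $k$, put $h=T/(kp^k)$ and $t_j=t_0+jh$. At time $t_j$, $j\ge1$, use the sample times $s_i=t_{j-1}+ih/(2n)$ and solve

$$
\min_\sigma\ \ \min_{\dot z=F_\sigma z+d_\sigma}\ \ \max_{0\le i\le2n}|y(s_i)-Cz(s_i)|. \tag{12}
$$

For each piece this is an LP in $n+1$ variables. With any minimizer $(\sigma,z)$, predict the network output on $[t_j,t_{j+1})$ by

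$$
\tilde w(t)=V\big(G_\sigma z(t)+g_\sigma\big)+b^\circ.
$$

Set $\tilde w=0$ on the first window. The prediction can be wrong near a switching. It is therefore clipped componentwise between the auxiliary bounds $\Phi^\circ(\hat x)\pm\beta r\mathbf 1$, and the result is denoted by $\hat w$. The estimator is

$$
\begin{aligned}
\dot{\hat x}&=A\hat x+f^\circ(\hat x)+B\hat w+K(y-C\hat x),\\
r(t)&=2r_0e^{-\lambda(t-t_0)}+2\Gamma\delta/\lambda_0,\\
\underline x&=\hat x-r\mathbf 1,\qquad \overline x=\hat x+r\mathbf 1.
\end{aligned} \tag{13}
$$

Here $\hat x(t_0)$ is the center of the initial box and $r_0$ is its radius in $\|\cdot\|$. The vector field is globally Lipschitz in $\hat x$, so (13) is well posed.

**Theorem 2.** Let a nominal model with mismatch $\delta$ be separated and satisfy Assumption 3, and let $0<\lambda<\lambda_0$. There are $k$ and $\Gamma>0$, independent of $\delta$ and of the initial box, such that (13) satisfies $\underline x\le x\le\overline x$ for all admissible trajectories. Moreover,

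$$
|\overline x(t)-\underline x(t)|=4r_0e^{-\lambda(t-t_0)}+4\Gamma\delta/\lambda_0. \tag{14}
$$

*Proof.* *Step 1: sampling.* Consider two pieces and solutions as in Definition 2, with $a$ real. Each component of $Cz_1-Cz_2$ solves a fixed monic linear differential equation of order $2n+1$.

For small $h$, a solution $\zeta$ with $2n+1$ zeros in an interval of length $h$ vanishes identically. Indeed, Rolle's theorem gives $\max|\zeta^{(i)}|\le h\max|\zeta^{(i+1)}|$ on this interval for $i\le2n$. The equation then gives $\max|\zeta^{(2n+1)}|\le c_4h\max|\zeta^{(2n+1)}|$, which forces $\zeta=0$.

Put $\epsilon_k=(1-1/p)^k+1/k$. Fix $k$ so large that this sampling property holds for all pairs and

$$
2\beta\beta_B\,\epsilon_k\left(2T+\frac1{\lambda_0-\lambda}\right)\le\frac14. \tag{15}
$$

The samples of $Cz_1-Cz_2$ and the function $G_1z_1+ag_1-G_2z_2-ag_2$ both depend linearly on the initial states and $a$. By separation, the kernel of the first linear map lies in that of the second. Taking $a=1$ gives a constant $\kappa$, common to all pairs and all $j$, with

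$$
\max_{[t_j,t_{j+1}]}\big|V(G_1z_1+g_1-G_2z_2-g_2)\big|\le\kappa\max_i|Cz_1(s_i)-Cz_2(s_i)|. \tag{16}
$$

*Step 2: most predictions are accurate.* Divide $[t_0,\infty)$ into blocks of length $T$. On each block, let $x^\circ$ solve (3) and agree with $x$ at the start. By Gronwall's inequality there is a constant $c_5$ such that, throughout the block,

$$
\|x-x^\circ\|\le c_5\delta,\qquad |y-Cx^\circ|\le c_5\delta.
$$

Each of the $p^k$ parts in Lemma 3 consists of $k$ windows. Call a window *good* if it lies in a part that is clean for $x^\circ$ and is not the first window of that part. Let $\mathcal B$ be the union of the other windows. It has measure at most $\epsilon_kT$ in each block.

On a good window and its predecessor, $x^\circ$ follows a single piece. It is therefore a candidate in (12), with value at most $c_5\delta$. The sampled outputs of the minimizer and of $x^\circ$ thus differ by at most $2c_5\delta$. By (16),

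$$
|\tilde w-\Phi^\circ(x)|\le(2\kappa+\beta)c_5\delta\quad\text{outside }\mathcal B. \tag{17}
$$

*Step 3: enclosure.* Let $e=x-\hat x$. Integrating the slopes of $f^\circ$ along the segment from $\hat x$ to $x$ gives

$$
\dot e=\tilde A(t)e+B\big(\Phi^\circ(x)-\hat w\big)+\Delta(t),\qquad \|\Delta(t)\|\le c_6\delta,
$$

with $c_6>0$. Here $\tilde A(t)$ is a convex combination of the matrices $A_\sigma-KC$, so $\mu(\tilde A(t))\le-\lambda_0$. Set $\Gamma=c_6+\beta_B(2\kappa+\beta)c_5$.

Suppose $\|e\|\le r$ on $[t_0,t]$. Then $\Phi^\circ(x)$ lies between the clipping bounds, and so

$$
|\Phi^\circ(x)-\hat w|\le\min\big\{2\beta r,\ |\Phi^\circ(x)-\tilde w|\big\}.
$$

Together with (17), this yields

$$
\|e(t)\|\le r_0e^{-\lambda_0(t-t_0)}+\frac{\Gamma\delta}{\lambda_0}
+2\beta\beta_B\int_{\mathcal B\cap[t_0,t]}e^{-\lambda_0(t-s)}r(s)\,ds.
$$

The first two terms sum to at most $r(t)/2$. Since $r(s)\le e^{\lambda(t-s)}r(t)$, summing over blocks bounds the integral by

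$$
r(t)\,\epsilon_kT\left(1+\frac1{1-e^{-(\lambda_0-\lambda)T}}\right)
\le r(t)\,\epsilon_k\left(2T+\frac1{\lambda_0-\lambda}\right).
$$

By (15), $\|e(t)\|\le3r(t)/4$. If $r>0$, continuity now shows that $\|e\|$ never reaches $r$. If $r\equiv0$, then $\delta=0$, $e(t_0)=0$ and $\hat w=\Phi^\circ(\hat x)$, so $e\equiv0$ by uniqueness.

Finally, $|e|\le\|e\|\le r$ gives the enclosure, and (14) follows from (13). ∎

The main result follows.

**Theorem 3.** Let Assumptions 1–3 hold and let $0<\lambda<\lambda_0$. Fix any architecture (1) and any $W_2,\dots,W_L$. Let $W$ be generic, or arbitrary if $f^\circ$ is affine.

1. For generic $V$, system (2) has a practically exponentially stable estimator with rate $\lambda$. This holds for all biases, all $W_u$, and all input and noise bounds.
2. Suppose (5) holds, and fix any $W_u$, $u^\circ$ and hidden biases. For generic $(V,b)$, the residual can be taken to be
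$$
\varrho=c'\left(|\overline u-\underline u|+\overline\nu+\varepsilon^\circ\right),
$$
where $c'$ does not depend on $|\overline u-\underline u|$ or $\overline\nu$. In particular, the width tends to zero if $\varepsilon^\circ=\overline\nu=0$ and $\underline u=\overline u$.

In both cases, the gain $K$ and the constant $c$ in (6) are independent of the network.

*Proof.* Use the homogeneous model in part 1 and the standard model in part 2. Both satisfy Assumption 3, and Theorem 1 shows that they are separated. Apply Theorem 2, together with (4) in part 2. The constant $c$ comes only from comparing $\|\cdot\|$ with $|\cdot|$ in (14). ∎

**Algorithm 1: Estimator design**

1. Find $K$, $\|\cdot\|$ and $\lambda_0$ from the plant alone, for instance by Proposition 1.
2. List the distinct pieces of a nominal model and check (9) by rank tests.
3. Choose $\lambda<\lambda_0$, then choose $k$ as in Step 1 of the proof of Theorem 2.
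4. Compute $\kappa$ and $\Gamma$, and run (12)–(13).

**Remark 2.** The changing data of the estimator are $\hat x$, $z$, $r$, a clock, a piece index and $2n+1$ output samples. The number of real variables is thus independent of the network, but the computational cost is not. For affine $f^\circ$ and ReLU activations, (12) ranges over at most $\prod_\ell(n_\ell+1)^n$ distinct pieces. The constants $1/h$ and $\Gamma$ may be very large, and no bound uniform in the weights is claimed.

For linear plants, the conditions of Theorem 3 cannot be weakened.

**Corollary 1.** Let $f=0$ and $C\ne0$, and let $(A,B)$ be controllable. Fix a ReLU architecture with $L\ge2$, and equip its weights and biases with Lebesgue measure.

1. Almost every network admits a practically exponentially stable estimator if and only if $(A,C)$ is detectable. In that case, the supremum of the rates attainable for almost every network is $\min(-\operatorname{Re}s)$ over the unobservable eigenvalues $s$, or $+\infty$ if there are none.
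2. Let $\underline u=\overline u$ and $\overline\nu=0$. Almost every network admits such an estimator with zero residual if and only if $(A,C)$ is detectable and (5) holds.

*Proof.* *Sufficiency.* Each on/off pattern of the neurons defines a formal piece whose coefficients are polynomial in the parameters. The set of parameters for which (9) fails for some two formal pieces is semialgebraic. All pairs are regular because $f=0$. For fixed hidden parameters, the section of this set is null by Lemma 1 for the homogeneous model, and by Lemmas 1 and 2 for the standard model. Fubini's theorem, Proposition 1 and Theorem 2 give sufficiency and the attainable rates.

*Necessity of detectability.* On the open set where all entries of $W_2$ and $b_2$ are negative, $\eta_2=0$ and $\Phi$ is constant. Let $\xi$ be unobservable for $(A,C)$. The solutions starting at $0$ and $\theta\xi$ have the same output. Apply (6) to the smallest box containing both points and let $\theta\to\infty$. This gives
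$$|e^{At}\xi|\le ce^{-\lambda t}|\xi|.$$
Hence every unobservable eigenvalue has real part at most $-\lambda$.

*Necessity of (5).* Suppose $(A,C)$ is detectable but (5) fails. Then every solution of $Ax+Bv=0$ has $Cx=0$. In particular $\ker A\subset\ker C$, so $A$ is invertible by detectability. Choose $v_*$ with $Bv_*\ne0$, and put $x_*=-A^{-1}Bv_*$.

Construct a network along one path of neurons. Give the first neuron the preactivation $2$ at $x=0$ and $-1$ at $x=x_*$. Give the second neuron the preactivation one minus the output of the first. Let each later neuron add one to the output of its predecessor, and give all unused neurons a constant negative preactivation. Choose the output layer so that $\Phi(0,u^\circ)=0$ and $\Phi(x_*,u^\circ)=v_*$.

No preactivation vanishes at these two points, and $\Phi$ is locally constant there. Both are therefore equilibria with invertible Jacobian $A$. By the implicit function theorem, two distinct equilibria persist on an open set of parameters. Both have zero output, so the width cannot tend to zero. ∎

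## IV. Application to an Inverted Pendulum on a Cart

Consider the cart–pendulum with unit parameters, linearized at the upright position:

$$
\dot x_1=x_2,\qquad \dot x_2=-x_3+\Phi,\qquad \dot x_3=x_4,\qquad \dot x_4=2x_3-\Phi,\qquad y=x_1+\nu. \tag{18}
$$

A ReLU network computes the force $\Phi$ from the state. The monitor sees only the cart position.

The transfer function from force to position is $(s^2-1)/(s^2(s^2-2))$. It has no cancellation, so the plant is controllable and observable. The steady state $x=(1,0,0,0)^\top$ with zero force verifies (5). By Theorem 3, for any hidden layers and a generic output layer, there is an estimator with any prescribed rate. Its residual is proportional to $|\overline u-\underline u|+\overline\nu$.

Call a controller *stabilizing* if the loop with $u=u^\circ$ has an equilibrium at which no preactivation vanishes and $A+BJ$ is Hurwitz, where $J=\partial\Phi/\partial x$. These controllers form a nonempty open set, so almost all of them are covered. The next result shows that slope bounds cover none of them.

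**Proposition 2.** For every stabilizing ReLU controller of (18), there is a network with the same weights, and with linear neurons of slopes in $[0,1]$, that admits no practically exponentially stable estimator. Hence every criterion that certifies all networks with the given weights and neuron slopes in $[0,1]$ fails. In particular, (8) is infeasible.

*Proof.* The vector $\xi=(0,0,1,1)^\top$ satisfies $A\xi+B=\xi$ and $C\xi=0$. Since $\det(I-A)=-1$,

$$
\det(I-A-BJ)=J\xi-1.
$$

The left side is positive because $A+BJ$ is Hurwitz. Thus $\theta=1/(J\xi)$ lies in $(0,1)$.

Replace each neuron by the linear map with its slope at the equilibrium, and multiply the first-layer slopes by $\theta$. The new network has Jacobian $\theta J$, and $(A+\theta BJ)\xi=\xi$. Solutions differing by $e^t\xi$ have the same output, so no estimator has bounded width.

Finally, $U$ bounds the absolute values of the entries of $\theta BJ$. Therefore (8) would make $A+\theta BJ-KC$ Hurwitz, although this matrix has the eigenvalue $1$. ∎

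The sign argument above is of the parity-interlacing type familiar from strong stabilization [16].

**Example 1.** For the single neuron $\Phi=V\max\{x_3,0\}+b$, separation can be checked by hand. Put $o=\ddot x_1$. With the offsets multiplied by $a$, the two pieces give

$$
\begin{aligned}
\text{off:}&\quad o=-x_3+ab, &\ddot o&=2o-ab,\\
\text{on:}&\quad o=(V-1)x_3+ab, &\ddot o&=(2-V)o-ab.
\end{aligned}
$$

Let $V\notin\{0,1\}$. Within one piece, the output determines $x_3$. Equal outputs from different pieces force $o\equiv0$ and then $ab=0$, so $x_3\equiv0$ in both. The model is therefore separated for every $b$, and Theorem 2 applies.

For $V=1$ and $b=0$, the trajectories $\theta e^t\xi$ with $\theta\ge0$ all have zero output, and no estimator has bounded width. Some exceptional set in Theorem 3 is thus unavoidable. For every $V>1$, the slope interval $[0,1]$ contains the value $1/V$ that reproduces this obstruction. Slope-based criteria consequently lose the whole half-line $V\ge1$, whereas Theorem 2 loses only its endpoint.

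## V. Conclusions

Under Assumptions 1 and 2, the network term in the design condition of [1] is unnecessary for almost all weights of a network with an affine output layer. The network output can be reconstructed from the measurement during most short windows, and clipping limits the error in the others. For controllable linear plants with a nonzero sensor and ReLU networks with at least two hidden layers, detectability is the exact condition for almost every network. Three questions remain open: whether the search over pieces can be avoided, how large the residual gain typically is, and whether zero residual is generically attainable for smooth activations.

## References

[1] W. Xiang, "Run-time safety monitoring of neural-network-enabled dynamical systems," arXiv:2101.08297, 2021.

[2] T. Wang, Y. Li, Z. Mo, W. Cooke, and W. Xiang, "Observer-based safety monitoring of nonlinear dynamical systems with neural networks via quadratic constraint approach," arXiv:2411.10262, 2024.

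[3] J. Lan, S. Zhan, R. Patton, and X. Zhao, "Runtime monitoring and fault detection for neural network-controlled systems," arXiv:2403.16132, 2024.

[4] M. Khajenejad, F. Shoaib, and S. Z. Yong, "Interval observer synthesis for locally Lipschitz nonlinear dynamical systems via mixed-monotone decompositions," arXiv:2202.11689, 2022.

[5] M. Arcak and P. Kokotović, "Nonlinear observers: A circle criterion design and robustness analysis," *Automatica*, vol. 37, 2001.

[6] F. Zhu, T. Pati, and S. Z. Yong, "Time-invariant polytopic and interval observers for uncertain linear systems via non-square transformation," arXiv:2512.03160, 2025.

[7] R. Vidal, A. Chiuso, S. Soatto, and S. Sastry, "Observability of linear hybrid systems," in *Hybrid Systems: Computation and Control*, 2003.

[8] M. Babaali and G. J. Pappas, "Observability of switched linear systems in continuous time," in *Hybrid Systems: Computation and Control*, 2005.

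[9] A. Alessandri, M. Baglietto, and G. Battistelli, "Receding-horizon estimation for switching discrete-time linear systems," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[10] M. K. Çamlıbel, J.-S. Pang, and J. Shen, "Conewise linear systems: Non-Zenoness and observability," *SIAM J. Control Optim.*, vol. 45, 2006.

[11] J. Shen, "Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems," *SIAM J. Optim.*, vol. 24, 2014.

[12] E. J. Davison and S. H. Wang, "Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[13] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[14] F. Takens, "Detecting strange attractors in turbulence," in *Dynamical Systems and Turbulence*, Lecture Notes in Mathematics, vol. 898, 1981.

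[15] L. Sun, W.-K. Ching, S. Azuma, and T. Akutsu, "On the observability and controllability of leaky-ReLU networks," arXiv:2608.09059, 2026.

[16] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.
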